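\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ND}{N_{\mathrm{DFP}}}
\newcommand{\NB}{N_{\mathrm{BFGS}}}

\title{Sharp Iteration Bounds for the Unit-Step\\ Projection Operator DFP Method on Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ji's improved projection operator makes each quasi-Newton correction direction
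conjugate to the previous $d$ steps. With the full window $d=n-1$, it solves a
quadratic problem in $n$ variables in at most $n+1$ unit steps. We determine what
it can achieve for the Davidon--Fletcher--Powell (DFP) method when
$0\le d\le n-2$. We assume unit steps, a quadratic with Hessian $A\succ0$, and
$A\preceq B_0\preceq\kappa A$. For fixed $n$ and $d$, the worst-case number of
iterations to reach relative error $\eps$ is
\[
(1+o(1))\,\frac{(n-d-1)\,\kappa}{2\cos\frac{\pi}{d+3}}
\]
as $\kappa\to\infty$ and $\eps\to0$ with $\ln(1/\eps)=o(\kappa)$. The case $d=0$
gives $(n-1)\kappa$ for classical DFP and extends Powell's two-variable analysis
to every dimension. For fixed $\eps$ and $\kappa\to\infty$, the count is
$\kappa\min\{n-d-1,\ln(1/\eps)\}$ up to absolute constants. Thus no incomplete
window removes the linear dependence on $\kappa$. For BFGS we prove a lower bound
of order $\ln\kappa$, with the exact leading constant when $n=d+2$.
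\end{abstract}

\section{Introduction}\label{sec:intro}
Let $f(x)=\frac12(x-x_\star)^\top A(x-x_\star)$, where $A\in\R^{n\times n}$ is
symmetric positive definite. This paper concerns the unit-step process
\begin{equation}\label{process}
x_{k+1}=x_k-B_k^{-1}\nabla f(x_k),\qquad s_k=x_{k+1}-x_k,\qquad
B_{k+1}=\mathcal U_\theta(B_k,\tilde s_k,A\tilde s_k),
\end{equation}
in which $\tilde s_k$ is the $A$-orthogonal projection of $s_k$ onto
\[
\spn\{s_{k-d},\dots,s_{k-1}\}^{\perp_A}.
\]
Steps with negative indices are omitted throughout, and the process stops if it
reaches $x_\star$. The update is
\[
\mathcal U_\theta(B,s,y)=B+\frac{yy^\top}{s^\top y}-\frac{Bss^\top B}{s^\top Bs}
+\theta\,(s^\top Bs)\Bigl(\frac{y}{s^\top y}-\frac{Bs}{s^\top Bs}\Bigr)
\Bigl(\frac{y}{s^\top y}-\frac{Bs}{s^\top Bs}\Bigr)^{\!\top}.
\]
The choice $\theta=1$ is the Davidon--Fletcher--Powell (DFP) formula, and
$\theta=0$ is the Broyden--Fletcher--Goldfarb--Shanno (BFGS) formula.

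Process \eqref{process} is the improved projection operator method of Ji
\cite[Algorithm~4]{Ji}, tested there with unit steps under the names IP-DFP and
IP-BFGS. We take it in exact arithmetic, without regularization or fallback steps.
For $d=0$ it is the classical method. For $d=n-1$, Ji's termination result
\cite[Proposition~2.7]{Ji} shows that it reaches $x_\star$ within $n+1$ steps.

Projected and multiple secant updates go back to Davidon \cite{Davidon}, Gay and
Schnabel \cite{GS}, and Schnabel \cite{Schnabel}. Short memory does not by itself
prevent termination. Vl\v{c}ek and Luk\v{s}an \cite{VL} obtain conjugate directions
with unit steps by correcting each pair against the previous \emph{corrected}
pair, and Ansari-\"Onnestam and Forsgren \cite{AF} show that two suitably chosen
vectors suffice. The window in \eqref{process} consists of uncorrected steps. Such
windows also occur in Anderson acceleration, for which Lerman and Zhang \cite{LZ}
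find sharp memory thresholds. That method carries no matrix from one window to
the next.

The closest earlier results concern $d=0$. Powell \cite{Powell} showed that in two
variables, if $A^{-1}B_0$ has a large eigenvalue $\kappa$, then unit-step DFP can
need about $\kappa$ iterations and BFGS about $2.4\log_{10}\kappa$. In $n$
variables, with $A\preceq B_0\preceq\kappa A$, Rodomanov and Nesterov
\cite{RN1,RN2} bound the relative error of DFP by
\[
(1-1/\kappa)^k\qquad\text{and by}\qquad
\sqrt\kappa\,\bigl[2\kappa(\kappa^{n/k}-1)\bigr]^{k/2}.
\]
The second bound is below one only when $k>2n\kappa\ln\kappa$. Recent negative
results for DFP \cite{LWWZY} and BFGS \cite{DJYZ} treat methods with line searches
and do not cover \eqref{process}.

\textbf{Motivation.} The projection operator was introduced to relieve the
stagnation caused by a poor $B_0$. Its termination guarantee needs $d=n-1$, while
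small values of $d$ are recommended in practice. For those values, the theory in
\cite{Ji} compares single updates and gives no iteration count.

\begin{example}\label{ex:table}
For $A=\operatorname{diag}(1,\dots,50)$ and $B_0=\kappa I$, the following iteration
counts are reported in \cite[Table~2]{Ji}.
\begin{center}\upshape
\begin{tabular}{lrrr}
\toprule
$\kappa$ & $50$ & $500$ & $5000$\\
\midrule
DFP ($d=0$) & 124 & 1121 & 11096\\
IP-DFP ($d=1$) & 100 & 830 & 7480\\
IP-DFP ($d=2$) & 83 & 335 & 1711\\
\bottomrule
\end{tabular}
\end{center}
The last row suggests that a modest window might make the growth in $\kappa$
sublinear.
\end{example}

We show that this fails in the worst case, even for $d=n-2$. For $\kappa\ge1$ and
$0<\eps<1$, let $\ND(n,d,\kappa,\eps)$ and $\NB(n,d,\kappa,\eps)$ be the largest
values of
\[
\min\bigl\{k:\ \|x_k-x_\star\|_A\le\eps\|x_0-x_\star\|_A\bigr\}
\]
over all $A$, $B_0$, $x_0$ with $A\preceq B_0\preceq\kappa A$. The process is
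invariant under linear changes of variables. Hence these numbers are unchanged if
we require $B_0=\kappa I$ and $I\preceq A\preceq\kappa I$, as in
Example~\ref{ex:table}. We always assume $0\le d\le n-2$, and we write
\[
m=d+1,\qquad r=n-d-1,\qquad \varphi=\frac{\pi}{d+3},\qquad
c=2\cos\varphi\in[1,2).
\]

\textbf{Our contribution.} In this setting we prove the following.
\begin{itemize}
\item For all $\kappa$ and $\eps$ (Theorem~\ref{thm:upper}),
\[
\ND\le \frac{r(\kappa-1)}{c}+2\ln\frac\kappa\eps+2d+3 .
\]
Already for classical DFP, this replaces the order $n\kappa\ln\kappa$ above by the
leading term $(n-1)\kappa$.

\item The coefficient $r/c$ is optimal for every $n$ and $d$. Given $\delta>0$, we
have $\ND\ge(1-\delta)r\kappa/c$ for all sufficiently small $\eps$ and sufficiently
large $\kappa$ (Theorem~\ref{thm:lower}).

\item For fixed $n,d,\eps$, the lower and upper limits of $\ND/\kappa$ as
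$\kappa\to\infty$ lie between $\frac1{40}\min\{r,\ln(1/\eps)\}$ and
$\min\{r,\ln(1/\eps)\}$ (Theorem~\ref{thm:fixed}).

\item For $n=d+2$ and fixed $\eps$, we have $\NB\sim\ln\kappa/\ln q$ as
$\kappa\to\infty$, where $\sqrt q=(c+\sqrt{c^2+4})/2$. The lower bound holds for
every $n\ge d+2$ (Theorem~\ref{thm:bfgs}).
\end{itemize}
For $n=2$ and $d=0$ the leading constants are Powell's. To our knowledge they are
new in all other cases.

\textbf{Content.} Section~\ref{sec:structure} derives exact recurrences for the
projected iteration. Section~\ref{sec:upper} proves the upper bound for DFP, and
Section~\ref{sec:lower} constructs matching examples. Section~\ref{sec:bfgs} treats
BFGS. Section~\ref{sec:conclusion} collects the consequences and what remains open.

\section{Structure of the Projected Iteration}\label{sec:structure}
By invariance we assume from now on that $A=I$ and $x_\star=0$. Unmarked norms are
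Euclidean or spectral. Put
\[
C_k=B_k-I,\quad e_k=\frac{\tilde s_k}{\|\tilde s_k\|},\quad Q_k=I-e_ke_k^\top,\quad
\tau_k=e_k^\top C_ke_k,\quad v_k=Q_kC_ke_k .
\]
Writing the update in blocks with respect to $\R e_k\oplus e_k^\perp$ gives
\begin{equation}\label{update}
C_{k+1}=Q_kC_kQ_k-(1-\theta)\frac{v_kv_k^\top}{1+\tau_k}.
\end{equation}
If $C_k\succeq0$, then $v_kv_k^\top\preceq\tau_kQ_kC_kQ_k$ by the Cauchy--Schwarz
inequality, so $0\preceq C_{k+1}\preceq Q_kC_kQ_k$. Thus
$I\preceq B_k\preceq\kappa I$, and $\|B_k\|$ is nonincreasing. Since $B_ks_k=-x_k$,
\begin{equation}\label{linear}
x_{k+1}=-C_ks_k=(I-B_k^{-1})x_k,\qquad
\|x_{k+1}\|\le\bigl(1-\|B_k\|^{-1}\bigr)\|x_k\| .
\end{equation}

Let $\Sc_k=\spn\{s_{k-d-1},\dots,s_{k-1}\}$, and let $w_k$ be the orthogonal
projection of $s_k$ onto $\Sc_k^\perp$. Define
\[
a_k=\|s_k\|^2,\qquad b_k=s_k^\top C_ks_k,\qquad
\Delta_{k,j}=\operatorname{dist}\bigl(s_k,\spn\{s_{k-j},\dots,s_{k-1}\}\bigr)^2 .
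\]
In particular $\Delta_{k,0}=a_k$, $\Delta_{k,d}=\|\tilde s_k\|^2$ and
$\Delta_{k,d+1}=\|w_k\|^2$. We use the convention $1/\Delta_{k,-1}=0$.

The next proposition shows that any $d+2$ consecutive steps have a tridiagonal
Gram matrix.

\begin{proposition}\label{prop:structure}
Let $\theta\in\{0,1\}$ and $x_{k+1}\ne0$. Then $\tilde s_k\ne0$,
$b_k=w_k^\top C_kw_k>0$, $\tau_k=b_k/\Delta_{k,d}$, and
$\Sc_{k+1}\subseteq\ker C_{k+1}$. Moreover,
\begin{gather}
s_{k+1}=\tau_k\tilde s_k+w_{k+1},\qquad (I+C_{k+1})w_{k+1}=Q_kC_kw_k,\label{step}\\
s_{k+1}^\top s_k=b_k,\qquad s_{k+1}^\top s_i=0\quad(k-d\le i\le k-1),\label{gram}\\
\Delta_{k+1,j}=\|w_{k+1}\|^2
+b_k^2\Bigl(\frac1{\Delta_{k,d}}-\frac1{\Delta_{k,j-1}}\Bigr)
\quad(0\le j\le d+1).\label{dist}
\end{gather}
\end{proposition}

\begin{proof}
By induction $\Sc_k\subseteq\ker C_k$, the case $\Sc_0=\{0\}$ being trivial. Hence
\[
-x_{k+1}=C_ks_k=C_k\tilde s_k=C_kw_k .
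\]
This vector is nonzero and orthogonal to $\Sc_k$, and the claims about
$\tilde s_k$, $b_k$ and $\tau_k$ follow.

The space $\Sc_{k+1}$ is the orthogonal sum of $\R\tilde s_k$ and
$\spn\{s_{k-d},\dots,s_{k-1}\}\subseteq\Sc_k$. The matrix $Q_kC_kQ_k$ annihilates
both summands. So does $C_{k+1}$, because $0\preceq C_{k+1}\preceq Q_kC_kQ_k$.

In the decomposition $-x_{k+1}=\tau_k\tilde s_k+Q_kC_kw_k$, the first term lies in
$\Sc_{k+1}$ and the second in $\Sc_{k+1}^\perp$. The matrix $B_{k+1}$ is the
identity on $\Sc_{k+1}$ and preserves $\Sc_{k+1}^\perp$. Applying its inverse gives
\eqref{step}, and \eqref{gram} follows from $\tilde s_k^\top s_k=\Delta_{k,d}$.

Taking norms in \eqref{step} gives \eqref{dist} for $j=0$. For $j\ge1$, let $u$ be
the component of $s_k$ orthogonal to $s_{k-j+1},\dots,s_{k-1}$, so that
$\|u\|^2=\Delta_{k,j-1}$. By \eqref{gram}, the projection of $s_{k+1}$ onto
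$\spn\{s_{k-j+1},\dots,s_k\}$ is $b_ku/\|u\|^2$. Subtracting its squared norm from
$a_{k+1}$ proves \eqref{dist}.
\end{proof}

Since the projected steps are nonzero, any $m$ consecutive steps that are used in
updates are linearly independent. Hence $\dim\Sc_k^\perp=r$ whenever $k\ge m$ and
$x_k\neq0$.

We shall also use a scale-free form of \eqref{dist}. Define
$p_k\in\R^{d+1}$ by $p_k^{(j)}=\Delta_{k,j}/b_k$ for $0\le j\le d$. For a positive
vector $p$, put
\[
\Phi(p)^{(j)}=\frac1{p^{(d)}}-\frac1{p^{(j-1)}}\qquad(0\le j\le d),
\]
where $1/p^{(-1)}=0$. If $x_{k+2}\ne0$, then, with $\mathbf 1=(1,\dots,1)^\top$,
\begin{equation}\label{prec}
p_{k+1}=\mu_k\Phi(p_k)+\omega_k\mathbf 1,\qquad
\mu_k=\frac{b_k}{b_{k+1}},\quad \omega_k=\frac{\|w_{k+1}\|^2}{b_{k+1}},\quad
\tau_k=\frac1{p_k^{(d)}} .
\end{equation}

\section{Upper Bound for the DFP Method}\label{sec:upper}
A DFP update lowers $\tr C_k$ by exactly $\tau_k$. The trace is a standard
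potential for these methods; see, for example, \cite{RN1}. We show that the average
decrease is essentially at least $c$. The constant comes from the following lemma,
whose proof uses the classical sine eigenvector of a tridiagonal Toeplitz matrix.

\begin{lemma}\label{lem:angle}
Let $\theta\in\{0,1\}$, $0\le i\le j$ and $x_j\ne0$. Then
\[
\prod_{k=i}^{j-1}\frac{\sqrt{a_ka_{k+1}}}{b_k}\ \ge\ c^{\,j-i-d}.
\]
\end{lemma}

\begin{proof}
By \eqref{gram}, $\rho_k=b_k/\sqrt{a_ka_{k+1}}\in(0,1]$ is the cosine of the angle
between $s_k$ and $s_{k+1}$. The claim is therefore trivial if $j-i\le d$.

Let $u_l=\sin l\varphi$. Since $u_0=u_{d+3}=0$ and $u_{l-1}+u_{l+1}=cu_l$,
\[
2\sum_{l=1}^{d+1}u_lu_{l+1}=c\sum_{l=1}^{d+2}u_l^2 .
\]
For any block $s_{k+1},\dots,s_{k+d+2}$ among $s_i,\dots,s_j$, \eqref{gram} gives
\[
0\le\Bigl\|\sum_{l=1}^{d+2}(-1)^lu_l\frac{s_{k+l}}{\|s_{k+l}\|}\Bigr\|^2
=\sum_{l=1}^{d+2}u_l^2-2\sum_{l=1}^{d+1}u_lu_{l+1}\rho_{k+l}.
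\]
Thus $\sum_l\gamma_l\rho_{k+l}\le1/c$, where the weights $\gamma_l>0$ are
proportional to $u_lu_{l+1}$ and sum to one. Jensen's inequality yields
$\sum_l\gamma_l\ln(1/\rho_{k+l})\ge\ln c$. Add these inequalities over the $j-i-d$
blocks. Each nonnegative number $\ln(1/\rho_k)$ receives total weight at most one,
so $\sum_{k=i}^{j-1}\ln(1/\rho_k)\ge(j-i-d)\ln c$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $0\le d\le n-2$, $0<\eps<1$ and $A\preceq B_0\preceq\kappa A$. The DFP process
\eqref{process} reaches relative error $\eps$ in the $A$-norm within
\[
\frac{\min\bigl\{\tr(A^{-1}B_0)-n,\ (n-d-1)(\kappa-1)\bigr\}}{2\cos\frac\pi{d+3}}
+2\ln\frac\kappa\eps+2d+3
\]
iterations.
\end{theorem}

\begin{proof}
Normalize $\|x_0\|=1$, and let $N$ be the first index with $\|x_N\|\le\eps$. We may
assume that $j=N-2\ge m$.

For $k<j$, take the inner product of the second equation in \eqref{step} with
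$w_{k+1}$. We have $Q_kw_{k+1}=w_{k+1}$ and $C_{k+1}=Q_kC_kQ_k$, so
$w_{k+1}^\top C_kw_{k+1}=b_{k+1}$. The Cauchy--Schwarz inequality gives
\[
\|w_{k+1}\|^2+b_{k+1}=w_{k+1}^\top C_kw_k\le\sqrt{b_kb_{k+1}} .
\]
Now apply $t-t^2\le1-t\le-\ln t$ with $t=\sqrt{b_{k+1}/b_k}$. By \eqref{step},
\[
\frac{a_{k+1}}{b_k}=\tau_k+\frac{\|w_{k+1}\|^2}{b_k}
\le\tau_k+\frac12\ln\frac{b_k}{b_{k+1}} .
\]
We have $b_m\le x_m^\top B_m^{-1}x_m\le1$ and
$b_j\ge\|C_js_j\|^2/\kappa\ge\eps^2/\kappa$. Since $\tau_k=\tr C_k-\tr C_{k+1}$,
\begin{equation}\label{up1}
\sum_{k=m}^{j-1}\frac{a_{k+1}}{b_k}\le\tr C_m+\ln\frac\kappa\eps .
\end{equation}

On the other hand, $a_m\le1$ and $a_j\ge\|x_j\|^2/\kappa^2\ge\eps^2/\kappa^2$. The
inequality $t\ge1+\ln t$ and Lemma~\ref{lem:angle} give
\begin{equation}\label{up2}
\sum_{k=m}^{j-1}\frac{a_{k+1}}{c\,b_k}
\ge j-m+\frac12\ln\frac{a_j}{a_m}-d\ln c
\ge j-m-\ln\frac\kappa\eps-d .
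\end{equation}
Combining \eqref{up1} and \eqref{up2}, and using $c\ge1$, we obtain
\[
N\le c^{-1}\tr C_m+2\ln(\kappa/\eps)+2d+3 .
\]
Finally, $\tr C_m\le\tr C_0$, and $C_m$ has rank at most $r$ and norm at most
$\kappa-1$.
\end{proof}

\section{Lower Bounds for the DFP Method}\label{sec:lower}
To match Theorem~\ref{thm:upper}, we must keep $\tau_k$ close to $c$ until almost
all of the trace is spent. We do this by holding $p_k$ near a fixed point of
$\Phi$ while the matrix changes slowly. The fixed point is not linearly attracting,
and for odd $d$ its linearization has a Jordan block. It therefore has to be
examined in some detail.

\subsection{The Fixed Point and Its Linearization}
For $\psi$ near $\varphi$, define
\[
\bar p(\psi)^{(j)}=\frac{\sin(j+2)\psi}{\sin(j+1)\psi}\quad(0\le j\le d),\qquad
\Omega(\psi)=\frac{\sin(d+3)\psi}{\sin(d+2)\psi},\qquad
L(\psi)=D\Phi(\bar p(\psi)).
\]
The identities $\bar p^{(j)}=2\cos\psi-1/\bar p^{(j-1)}$ and
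$\Omega=2\cos\psi-1/\bar p^{(d)}$ show that
\begin{equation}\label{fixed}
\bar p(\psi)=\Phi(\bar p(\psi))+\Omega(\psi)\mathbf 1,\qquad
\Omega(\varphi)=0,\qquad \Omega'(\varphi)=-\frac{d+3}{\sin\varphi}<0 .
\end{equation}
Hence $p_*=\bar p(\varphi)$ is a fixed point of $\Phi$. Its coordinates
$\cos\varphi+\sin\varphi\cot(j+1)\varphi$ are strictly decreasing in $j$, with
$p_*^{(0)}=c$ and $p_*^{(d)}=1/c$. (The same sine ratios occur in Coxeter's frieze
pattern of a regular polygon \cite{Coxeter}. We need no result from that theory.)

\begin{lemma}\label{lem:norm}
The eigenvalues of $L(\varphi)$ have modulus one and differ from $1$. Moreover,
there are constants $K,\nu_0>0$ and norms $\|\cdot\|_\nu$ on $\R^{d+1}$ such that,
for $0<\nu,\nu'\le\nu_0$ and all $\xi$,
\begin{gather}
K^{-1}\nu\|\xi\|\le\|\xi\|_\nu\le K\|\xi\|,\qquad
\bigl|\|\xi\|_\nu-\|\xi\|_{\nu'}\bigr|\le K|\nu-\nu'|\,\|\xi\|,\label{norm1}\\
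\|L(\varphi-\nu^2)\xi\|_\nu\le(1+K\nu^2)\|\xi\|_\nu .\label{norm2}
\end{gather}
\end{lemma}

\begin{proof}
Write $\sigma_j=\sin^2j\psi$, so that $\sigma_0=0$. Differentiating $\Phi$ gives
\[
(L(\psi)\xi)^{(j)}=\frac{\sigma_j}{\sigma_{j+1}}\xi^{(j-1)}
-\frac{\sigma_{d+1}}{\sigma_{d+2}}\xi^{(d)} .
\]
Introduce the polynomials
\[
U_\xi(\zeta)=\sum_{j=0}^d\sigma_{j+1}\xi^{(j)}\zeta^j,\qquad
\chi_\psi(\zeta)=\sum_{j=0}^{d+1}\sigma_{j+1}\zeta^j .
\]
Then
\begin{equation}\label{companion}
U_{L(\psi)\xi}(\zeta)=\zeta U_\xi(\zeta)
-\frac{\sigma_{d+1}}{\sigma_{d+2}}\xi^{(d)}\chi_\psi(\zeta).
\end{equation}
Thus $L(\psi)$ acts as multiplication by $\zeta$ modulo $\chi_\psi$, and its
eigenvalues are the roots of $\chi_\psi$.

Let $M=d+3$. Summing geometric series gives
\begin{equation}\label{chi}
\chi_\varphi(\zeta)=\sin^2\varphi\,
\frac{(1+\zeta)(1-\zeta^M)}{(1-\zeta)(1-2\zeta\cos2\varphi+\zeta^2)} .
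\end{equation}
The roots are $-1$ together with the $M$th roots of unity other than $1$ and
$e^{\pm2i\varphi}$. This proves the first assertion. All roots are simple, except
that $-1$ is double when $M$ is even.

Now let $\psi=\varphi-\nu^2$. Each simple root continues analytically in $\nu^2$,
and so has modulus $1+O(\nu^2)$. If $M$ is even, \eqref{chi} gives
\[
\chi_\varphi(-1+\eta)=\tfrac M8\tan^2\varphi\;\eta^2+O(\eta^3).
\]
The identity
$2\cos\psi\,\sigma_j=\sin(j-1)\psi\,\sin j\psi+\sin j\psi\,\sin(j+1)\psi$ makes the
alternating sum $\chi_\psi(-1)$ telescope:
\[
\chi_\psi(-1)=\frac{\sin M\psi\,\sin(M-1)\psi}{2\cos\psi}
=\tfrac M2\tan\varphi\;\nu^2+O(\nu^4).
\]
Therefore $\nu^{-2}\chi_{\varphi-\nu^2}(-1+\nu\eta)$ is analytic in $(\nu,\eta)$.
At $\nu=0$ it equals $\frac M8\tan^2\varphi\,(\eta^2+4\cot\varphi)$. By the implicit
function theorem, the double root splits into two roots
\[
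-1\pm2i\nu\sqrt{\cot\varphi}+O(\nu^2),
\]
which are analytic in $\nu$. The first-order displacement is imaginary, so these
roots also have modulus $1+O(\nu^2)$.

Let $\zeta_0(\nu),\dots,\zeta_d(\nu)$ be all the roots, and put
$\|\xi\|_\nu=\max_l|U_\xi(\zeta_l(\nu))|$, with $\psi=\varphi-\nu^2$ in $U_\xi$.
Then \eqref{norm2} follows from \eqref{companion}. The two upper bounds in
\eqref{norm1} follow from analyticity in $\nu$. At most one pair of roots is at
distance of order $\nu$, and all other distances are bounded below. Lagrange
interpolation therefore gives the lower bound in \eqref{norm1}.
\end{proof}

\subsection{Choice of the Initial Data}
The algorithm starts with an empty window. The next lemma shows that the first $m$
steps can be made to produce a prescribed state. We regard $\R^r$ as a subspace of
$\R^n$.

\begin{lemma}\label{lem:start}
Let $\theta\in\{0,1\}$, and let $p^\circ\in\R^{d+1}$ have positive, strictly
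decreasing coordinates. There are $\delta_0\in(0,1)$ and $K>0$, depending only on
$p^\circ$, with the following property. Suppose that $\hat C\in\R^{r\times r}$ is
symmetric, $\hat w\in\R^r$, and
\[
\hat C\succeq\delta_0^{-1}I,\qquad \hat w^\top\hat C\hat w=1,\qquad
\|p-p^\circ\|\le\delta_0 .
\]
Then some $C_0\succ0$ and $x_0$ yield $\Sc_m^\perp=\R^r$, $C_m|_{\R^r}=\hat C$,
$w_m=\hat w$ and $p_m=p$, with
\[
\|C_0\|\le(2-\theta)^m\|\hat C\|+K,\qquad \|x_0-x_{m+1}\|\le K .
\]
\end{lemma}

\begin{proof}
Choose an orthonormal basis $\hat e_0,\dots,\hat e_d$ of $(\R^r)^\perp$, and let
$V_k=\spn\{\hat e_k,\dots,\hat e_d\}\oplus\R^r$, so that $V_m=\R^r$. For
$k=m,m-1,\dots,0$ we construct an operator $\hat C_k\succ0$ on $V_k$, a vector
$\hat w_k\in V_k$, and numbers
\[
\hat\Delta_{k,0}>\dots>\hat\Delta_{k,k}=\|\hat w_k\|^2>0 .
\]
Begin with $\hat C_m=\hat C$, $\hat w_m=\hat w$, and $\hat\Delta_{m,j}=p^{(j)}$ for
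$j\le d$. Since $\|\hat w\|^2\le\delta_0$, the gaps in this list are bounded below
if $\delta_0$ is small.

Given the data at level $k+1$, put
\[
u=(I+\hat C_{k+1})\hat w_{k+1},\qquad \beta_k=2u^\top\hat C_{k+1}^{-1}u,\qquad
\hat\Delta_{k,j}=\frac{\beta_k^2}{\hat\Delta_{k+1,0}-\hat\Delta_{k+1,j+1}}
\quad(0\le j\le k).
\]
These numbers are positive and strictly decreasing in $j$. With
$\Delta=\hat\Delta_{k,k}$, $\tau=\beta_k/\Delta$ and $v=u/\sqrt\Delta$, define
\[
\hat w_k=\sqrt\Delta\,\hat e_k,\qquad
\hat C_k=\begin{pmatrix}\tau&v^\top\\[2pt]
v&\hat C_{k+1}+\frac{1-\theta}{1+\tau}vv^\top\end{pmatrix}
\quad\text{on }\R\hat e_k\oplus V_{k+1}.
\]
We have $v^\top\hat C_{k+1}^{-1}v=\tau/2$. Hence the Schur complement of the lower
block is at least $\tau/2$, and $vv^\top\preceq\frac\tau2\hat C_{k+1}$. It follows
that $\hat C_k\succ0$ and
\[
\hat w_k^\top\hat C_k\hat w_k=\beta_k,\qquad
\hat w_k^\top\hat C_k^{-1}\hat w_k\le\frac{2\Delta}{\tau},\qquad
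\|\hat C_k\|\le\tau+(2-\theta)\|\hat C_{k+1}\| .
\]
The last bound holds because the norm of a positive semidefinite block matrix is
at most the sum of the norms of its diagonal blocks.

Next,
$\beta_k=2\hat w_{k+1}^\top(\hat C_{k+1}+2I+\hat C_{k+1}^{-1})\hat w_{k+1}$, and in
particular $2\le\beta_{m-1}\le8$. By downward induction, for $k<m$ the numbers
$\beta_k$, $\tau$, $\hat\Delta_{k,j}$ and $\hat\Delta_{k,j}-\hat\Delta_{k,j+1}$ lie
between positive constants depending only on $p^\circ$. This gives the stated bound
for $\|\hat C_0\|$.

Run \eqref{process} from $C_0=\hat C_0$ and $x_0=-(I+\hat C_0)\hat w_0$. We claim
that for $k\le m$,
\[
\Sc_k^\perp=V_k,\qquad C_k|_{V_k}=\hat C_k,\qquad w_k=\hat w_k,\qquad
\Delta_{k,j}=\hat\Delta_{k,j}\quad(j\le k).
\]
This holds at $k=0$. Suppose it holds at some $k\le d$. Then
$x_{k+1}=-\hat C_k\hat w_k\ne0$. The window contains all earlier steps, so
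$\tilde s_k=\hat w_k$, $\Delta_{k,d}=\hat\Delta_{k,k}$ and $b_k=\beta_k$.
Consequently $\Sc_{k+1}^\perp=V_{k+1}$. Formula \eqref{update} gives
$C_{k+1}|_{V_{k+1}}=\hat C_{k+1}$. Since $Q_kC_kw_k=u$, \eqref{step} gives
$w_{k+1}=\hat w_{k+1}$. Finally, for $j\le k+1$, \eqref{dist} reads
\[
\Delta_{k+1,j}=\hat\Delta_{k+1,k+1}+(\hat\Delta_{k+1,0}-\hat\Delta_{k+1,k+1})
-(\hat\Delta_{k+1,0}-\hat\Delta_{k+1,j})=\hat\Delta_{k+1,j}.
\]
This proves the claim. Since $b_m=1$, we have $p_m=p$. Also
$\|x_0-x_{m+1}\|\le\sum_{k\le m}\hat\Delta_{k,0}^{1/2}$, which is bounded.
\end{proof}

\subsection{A Limiting Differential Equation}
For $z\ne0$ write $\hat z=z/\|z\|$. On the set $\mathcal O$ of pairs $X=(G,z)$, with
$G\in\R^{r\times r}$ symmetric positive definite and $z\in\R^r\setminus\{0\}$,
consider
\begin{equation}\label{ode}
\dot G=-c\,\hat z\hat z^\top,\qquad \dot z=-G^{-1}z .
\end{equation}
Put $E(t)=\bigl(z(t)^\top G(t)z(t)\bigr)^{1/2}$. We show that DFP can follow a
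solution of \eqref{ode} at a rate of $\kappa$ iterations per unit of time. The proof
combines Lemma~\ref{lem:norm} with an approximate slow manifold, a standard device
in singular perturbation theory.

\begin{proposition}\label{prop:track}
Let $X(t)$, $0\le t\le T$, solve \eqref{ode} in $\mathcal O$, with $\|G(0)\|<1$. If
$\eps<E(T)/E(0)$, then $\ND(n,d,\kappa,\eps)\ge T\kappa$ for all sufficiently large
$\kappa$.
\end{proposition}

\begin{proof}
Scale $z$ so that $\|z(0)\|=1$, and put $h=1/\kappa$. Fix a compact neighborhood
$\mathcal K\subset\mathcal O$ of the trajectory. All $O(\cdot)$ terms below are
uniform for $X\in\mathcal K$ and small $h$.

\smallskip\noindent\textbf{Step 1: a closed recurrence.}
Write $C_m=Z_mZ_m^\top$ with $Z_m\in\R^{n\times r}$. For $k\ge m$ set
\[
Z_{k+1}=Q_kZ_k,\qquad G_k=hZ_k^\top Z_k,\qquad z_k=Z_k^\top s_k .
\]
Then $C_k=Z_kZ_k^\top$, and $Z_k^\top$ annihilates $\Sc_k$. Hence
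$z_k=Z_k^\top\tilde s_k=Z_k^\top w_k$, and
\begin{equation}\label{sizes}
b_k=\|z_k\|^2,\qquad x_{k+1}=-Z_kz_k,\qquad
\|x_{k+1}\|^2=\kappa\,z_k^\top G_kz_k .
\end{equation}
If $G_k\succ0$, the range of $Z_k$ is all of $\Sc_k^\perp$, so
$\|w_k\|^2=hz_k^\top G_k^{-1}z_k$.

Multiply $(I+Z_{k+1}Z_{k+1}^\top)s_{k+1}=Z_kz_k$ by $hZ_{k+1}^\top$. Since
$Z_{k+1}^\top Z_k=Z_{k+1}^\top Z_{k+1}$, we get $(hI+G_{k+1})z_{k+1}=G_{k+1}z_k$.
Thus, while $X_k=(G_k,z_k)$ and $X_{k+1}$ lie in $\mathcal O$, the process does not
stop and
\begin{equation}\label{closed}
\begin{aligned}
G_{k+1}&=G_k-\frac{h}{p_k^{(d)}}\hat z_k\hat z_k^\top,&\qquad
z_{k+1}&=z_k-h(G_{k+1}+hI)^{-1}z_k,\\
\mu_k&=\|z_k\|^2/\|z_{k+1}\|^2,&
\omega_k&=h\,\hat z_{k+1}^\top G_{k+1}^{-1}\hat z_{k+1}.
\end{aligned}
\end{equation}
Together with \eqref{prec}, this has the form
\[
X_{k+1}=X_k+hF(X_k,p_k,h),\qquad
p_{k+1}=\mu(X_k,p_k,h)\Phi(p_k)+\omega(X_k,p_k,h)\mathbf 1 .
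\]
The functions $F,\mu,\omega$ are smooth near $\mathcal O\times\{p_*\}\times\{0\}$,
and $F(X,p_*,0)$ is the vector field of \eqref{ode}. With
$g(X)=\hat z^\top G^{-1}\hat z>0$, expanding \eqref{closed} in $h$ gives
\begin{equation}\label{expand}
\mu=1+2hg(X)+O(h^2),\qquad \omega=hg(X)+O(h^2),\qquad
\partial_p\mu,\ \partial_p\omega=O(h^2).
\end{equation}

\smallskip\noindent\textbf{Step 2: an almost invariant graph.}
For $P(X,h)=p_*+\sum_{i=1}^3h^iP_i(X)$, define
\[
R(X,p,h)=\mu(X,p,h)\Phi(p)+\omega(X,p,h)\mathbf 1-P\bigl(X+hF(X,p,h),h\bigr).
\]
The expansion of $R(X,P(X,h),h)$ in $h$ has no constant term. For $1\le i\le3$, its
coefficient of $h^i$ is $(L(\varphi)-I)P_i(X)$ plus a smooth function determined by
$P_1,\dots,P_{i-1}$. By Lemma~\ref{lem:norm}, $L(\varphi)-I$ is invertible. We can
therefore choose smooth $P_1,P_2,P_3$ in turn so that
\begin{equation}\label{defect}
R(X,P(X,h),h)=O(h^4).
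\end{equation}

We next compute $\partial_pR$ at $p=P=P(X,h)$. Put $\tilde P=P/\sqrt\mu$. The map
$\Phi$ is homogeneous of degree $-1$, and $\partial_XP=O(h)$. So \eqref{expand} and
\eqref{defect} imply
\[
\partial_pR=D\Phi(\tilde P)+O(h^2),\qquad
\tilde P-\Phi(\tilde P)=hg(X)\mathbf 1+O(h^2).
\]
Define
\[
\nu(X)=\bigl(hg(X)/|\Omega'(\varphi)|\bigr)^{1/2}.
\]
By \eqref{fixed}, $\bar p(\varphi-\nu^2)$ satisfies the same approximate equation
as $\tilde P$. The map $p\mapsto p-\Phi(p)$ is a local diffeomorphism at $p_*$, so
$\tilde P=\bar p(\varphi-\nu^2)+O(h^2)$. Hence
\begin{equation}\label{deriv}
\partial_pR(X,P(X,h),h)=L\bigl(\varphi-\nu(X)^2\bigr)+O(h^2).
\end{equation}

\smallskip\noindent\textbf{Step 3: starting on the graph.}
For small $h$, apply Lemma~\ref{lem:start} with
\[
p^\circ=p_*,\qquad \hat C=\kappa G(0),\qquad \hat w=\hat C^{-1/2}z(0),\qquad
p=P(X(0),h).
\]
Take $Z_m=\hat C^{1/2}$, viewed as a map into $\R^n$. Then $X_m=X(0)$ and
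$p_m=P(X_m,h)$. Also $\|C_0\|\le\kappa\|G(0)\|+K\le\kappa-1$ for large $\kappa$, so
the initial matrix is admissible. By \eqref{sizes},
$\|x_0\|=\sqrt\kappa\,E(0)+O(1)$.

\smallskip\noindent\textbf{Step 4: staying near the graph.}
Put $\xi_k=p_k-P(X_k,h)$, $\nu_k=\nu(X_k)$ and $\eta_k=\|\xi_k\|_{\nu_k}$. We show
by induction that
\begin{equation}\label{boot}
X_k\in\mathcal K,\qquad \eta_k\le h^{5/2}\qquad(m\le k\le m+T/h).
\end{equation}
This holds at $k=m$, where $\xi_m=0$. Suppose it holds up to an index $k$ with
$k+1\le m+T/h$.

The number $\nu_k$ has exact order $h^{1/2}$, so $\|\xi_k\|=O(h^2)$ by
\eqref{norm1}. In particular $p_k=p_*+O(h)$, and
\[
X_{k+1}=X_k+hF(X_k,p_*,0)+O(h^2).
\]
The same holds at all earlier indices. The usual error estimate for Euler's method
gives $X_{k+1}=X((k+1-m)h)+O(h)$, so $X_{k+1}\in\mathcal K$.

By \eqref{defect}, \eqref{deriv} and Taylor's theorem,
\[
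\xi_{k+1}=R(X_k,p_k,h)=L(\varphi-\nu_k^2)\xi_k
+O\bigl(h^4+h^2\|\xi_k\|+\|\xi_k\|^2\bigr)
=L(\varphi-\nu_k^2)\xi_k+O(h^4).
\]
Since $|\nu_{k+1}-\nu_k|=O(h^{3/2})$, \eqref{norm1} gives
$\|\cdot\|_{\nu_{k+1}}\le(1+O(h))\|\cdot\|_{\nu_k}$. With \eqref{norm2}, we obtain
\[
\eta_{k+1}\le(1+O(h))\eta_k+O(h^4).
\]
Iterating over at most $T/h$ steps yields $\eta_{k+1}=O(h^3)$, with a constant
independent of $k$. This proves \eqref{boot} for small $h$.

At $k=m+\lfloor T\kappa\rfloor$ we now have $X_k=X(T)+O(h)$. By \eqref{sizes},
\[
\|x_{k+1}\|/\|x_0\|\longrightarrow E(T)/E(0)>\eps .
\]
The error is nonincreasing by \eqref{linear}, so the proposition follows.
\end{proof}

\subsection{Worst-Case Examples}
Along \eqref{ode}, $\tr G$ decreases at the constant rate $c$. It remains to
exclude that one eigenvalue of $G$ reaches zero long before the others.

\begin{lemma}\label{lem:life}
Let $D=\det[z,Gz,\dots,G^{r-1}z]$. If $X(0)\in\mathcal O$ and $D(0)\ne0$, then the
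solution of \eqref{ode} remains in $\mathcal O$ for all $0\le t<\tr G(0)/c$.
\end{lemma}

\begin{proof}
Let $[0,T_*)$ be the maximal interval of existence in $\mathcal O$. Adding a
multiple of $zz^\top$ to $G$ leaves $D$ unchanged, by column operations. Replacing
$z$ by $(I-tG^{-1})z$ multiplies $D$ by $\det(I-tG^{-1})$. Hence
$\dot D=-\tr(G^{-1})D$, and $D\ne0$ on $[0,T_*)$.

Suppose that $T_*<\tr G(0)/c$. Since $G$ is Lipschitz, it has a limit
$G_*\succeq0$ at $T_*$, and $\tr G_*>0$. The matrix $G_*$ is singular. Otherwise
$z$ would solve a linear equation with bounded coefficients, and the solution would
extend. Moreover,
\[
\frac{d}{dt}\ln\det G=-c\,\hat z^\top G^{-1}\hat z=c\,\frac d{dt}\ln\|z\| ,
\]
so $z(t)\to0$ as $t\to T_*$.

Choose a circle that has the positive eigenvalues of $G_*$ inside and $0$ outside.
For $t$ near $T_*$, let $\Pi(t)\ne0$ be the corresponding spectral projector of
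$G(t)$. Then
\[
\dot\Pi=-\frac{c}{2\pi i}\oint(\zeta I-G)^{-1}\hat z\hat z^\top(\zeta I-G)^{-1}\,d\zeta .
\]
Substitute $\hat z=\Pi\hat z+(I-\Pi)\hat z$. The term that contains
$(I-\Pi)\hat z$ twice is holomorphic inside the circle and integrates to zero.
Therefore $\|\dot\Pi\|\le K\|\Pi\hat z\|$ for some constant $K$. Since $G^{-1}$ is
bounded on the range of $\Pi$,
\[
\Bigl\|\frac d{dt}(\Pi z)\Bigr\|=\|\dot\Pi z-G^{-1}\Pi z\|\le K'\|\Pi z\| .
\]
As $\Pi z\to0$, Gronwall's inequality forces $\Pi z=0$ for $t$ near $T_*$. Then $z$
lies in a proper invariant subspace of $G$, which contradicts $D\ne0$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $0\le d\le n-2$ and $0<\delta<1$. There are $\eps_0,\kappa_0>0$, depending on
$n,d,\delta$, such that
\[
\ND(n,d,\kappa,\eps)\ \ge\ (1-\delta)\,\frac{(n-d-1)\,\kappa}{2\cos\frac\pi{d+3}}
\qquad\text{for all }\eps\le\eps_0,\ \kappa\ge\kappa_0 .
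\]
\end{theorem}

\begin{proof}
Let $G(0)$ be diagonal with distinct entries in $(1-\delta,1)$, and let all entries
of $z(0)$ equal one. Then $D(0)$ is a nonzero Vandermonde determinant. By
Lemma~\ref{lem:life}, the solution exists on $[0,T]$ with $T=(1-\delta)r/c$. Apply
Proposition~\ref{prop:track} with $\eps_0=\frac12\min\{1,E(T)/E(0)\}$. Decreasing
$\eps$ cannot decrease $\ND$.
\end{proof}

Theorems~\ref{thm:upper} and \ref{thm:lower} together give the exact asymptotic
count.

\begin{corollary}\label{cor:main}
Fix $n$ and $0\le d\le n-2$. If $\kappa\to\infty$ and $\eps\to0$ with
$\ln(1/\eps)=o(\kappa)$, then
\[
\boxed{\ \ND(n,d,\kappa,\eps)=(1+o(1))\,\frac{(n-d-1)\,\kappa}{2\cos\frac\pi{d+3}}.\ }
\]
\end{corollary}

The threshold $\eps_0$ in Theorem~\ref{thm:lower} is not explicit. To cover every
tolerance, we use an exact self-similar solution of \eqref{ode}. It rests on
Stieltjes' relations for the zeros of Laguerre polynomials
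\cite[Sections~5.1 and~6.7]{Szego}.

\begin{theorem}\label{thm:fixed}
For all $0\le d\le n-2$ and $0<\eps<1$,
\[
\frac1{40}\min\Bigl\{r,\ln\frac1\eps\Bigr\}\le
\liminf_{\kappa\to\infty}\frac{\ND}{\kappa}\le
\limsup_{\kappa\to\infty}\frac{\ND}{\kappa}\le
\min\Bigl\{r,\ln\frac1\eps\Bigr\}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and \eqref{linear}.

For the lower bound, put $\alpha=r/c$ and $a=2\alpha-1>r-1$. Let
$\ell_1<\dots<\ell_r$ be the zeros of the Laguerre polynomial $y$ of degree $r$ and
parameter $a$. Evaluating its differential equation $ty''+(a+1-t)y'+ry=0$ at
$\ell_i$ gives
\begin{equation}\label{stieltjes}
\ell_i\sum_{j\ne i}\frac1{\ell_i-\ell_j}=\frac{\ell_i}2-\alpha .
\end{equation}

The zeros are the eigenvalues of the symmetric tridiagonal matrix with diagonal
entries $2j+a+1$ $(0\le j<r)$ and off-diagonal entries $\sqrt{j(j+a)}$
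$(1\le j<r)$. This matrix equals
\[
(I+Y)\operatorname{diag}(a+1,\dots,a+r)(I+Y)^\top ,
\]
where $Y$ has only the subdiagonal entries $\sqrt{j/(j+a)}\le2^{-1/2}$. Hence
\[
\ell_1\ge(1-2^{-1/2})^2(a+1)>\alpha/6 .
\]

Set $T_*=\alpha/12$ and $\lambda_i=2T_*/\ell_i<1$. Define
\[
\Lambda=\operatorname{diag}(\lambda_i),\qquad u_i=\sqrt{\lambda_i},\qquad
W_{ij}=\frac{u_iu_j}{\lambda_i-\lambda_j}\ \ (i\ne j),\qquad W_{ii}=0 .
\]
Dividing \eqref{stieltjes} by $\ell_i$ and summing gives
$\sum_i1/\ell_i=r/(2\alpha)=c/2$, so $\|u\|^2=cT_*$. The matrix $W$ is
skew-symmetric, and
\[
\Lambda+\Lambda W-W\Lambda=uu^\top,\qquad Wu=\alpha u-T_*\Lambda^{-1}u .
\]
The second identity is \eqref{stieltjes}, because
$\lambda_j/(\lambda_i-\lambda_j)=-\ell_i/(\ell_i-\ell_j)$. With $\varrho=1-t/T_*$
and the orthogonal matrix $U=\exp(-W\ln\varrho)$, these two identities say that
\[
G(t)=\varrho\,U\Lambda U^\top,\qquad z(t)=\varrho^\alpha Uu
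\]
solves \eqref{ode} on $[0,T_*)$. Here $\|G(0)\|<1$ and
$E(t)/E(0)=\varrho^{\alpha+1/2}\ge\varrho^{2\alpha}$.

Proposition~\ref{prop:track} thus applies to every $T<T_*(1-\eps^{1/(2\alpha)})$.
Using $1-e^{-t}\ge(1-e^{-1})\min\{1,t\}$ and $2\alpha\ge r$, we conclude that
\[
\liminf_{\kappa\to\infty}\frac{\ND}\kappa
\ge\frac{1-e^{-1}}{24}\min\Bigl\{2\alpha,\ln\frac1\eps\Bigr\}
\ge\frac1{40}\min\Bigl\{r,\ln\frac1\eps\Bigr\}. \qedhere
\]
\end{proof}

\begin{remark}
The delay is not caused by a nearly vanishing projected step, the difficulty for
which \cite{Ji} proposes a fallback. In the runs of Proposition~\ref{prop:track},
for $m\le k\le m+T\kappa$,
\[
\|\tilde s_k\|_A/\|s_k\|_A=\bigl(p_k^{(d)}/p_k^{(0)}\bigr)^{1/2}=1/c+O(1/\kappa),
\]
and $1/c>1/2$.
\end{remark}

\section{Bounds for the BFGS Method}\label{sec:bfgs}
The same tools determine the leading constant for BFGS in the smallest dimension
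in which the window is incomplete. Define $t_*>0$ and $q$ by
\[
2\sinh t_*=c,\qquad q=e^{2t_*}=\Bigl(\frac{c+\sqrt{c^2+4}}2\Bigr)^2 .
\]
Then $q=1+c\sqrt q$ and $2<q<6$.

\begin{theorem}\label{thm:bfgs}
Fix $d\ge0$ and $0<\eps<1$. As $\kappa\to\infty$,
\[
\frac{\ln\kappa}{\ln q}-O(1)\ \le\ \NB(d+2,d,\kappa,\eps)\ \le\
\frac{\ln\kappa}{\ln q}+O\bigl(\sqrt{\ln\kappa}\bigr).
\]
The lower bound also holds for every $n\ge d+2$.
\end{theorem}

\begin{proof}
Let $n=d+2$, $k\ge m$ and $x_{k+1}\ne0$. Then $\Sc_k^\perp$ is a line, on which
$C_k$ acts as a scalar $\lambda_k>0$. Thus $b_k=\lambda_k\|w_k\|^2$ and
$\|x_{k+1}\|^2=\lambda_kb_k$. By \eqref{update} and the Schur determinant formula,
$\det B_{k+1}=\det B_k/(1+\tau_k)$. By \eqref{step},
\[
(1+\lambda_{k+1})^2\|w_{k+1}\|^2=\|Q_kC_kw_k\|^2=(\lambda_k-\tau_k)b_k .
\]
If $\lambda_{k+1}>0$, these identities give
\begin{equation}\label{bfgs}
1+\lambda_{k+1}=\frac{1+\lambda_k}{1+\tau_k},\qquad
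\frac{b_{k+1}}{b_k}=\frac{1+\tau_k}{(1+1/\lambda_{k+1})^2},\qquad
\omega_k=\frac1{\lambda_{k+1}},
\end{equation}
and hence
\begin{equation}\label{bfgsnorm}
\|x_{k+2}\|^2\ge(1+1/\lambda_{k+1})^{-3}\|x_{k+1}\|^2 .
\end{equation}

\smallskip\noindent\textbf{Upper bound.}
Put $\delta=(\ln\kappa)^{-1/2}$. Suppose that $j=m+2+J$ with $J\ge0$,
$x_{j+1}\ne0$ and $\lambda_j\ge1/\delta$. For $m\le k<j$, define $t_k>0$ by
$e^{2t_k}=(1+\delta)(1+\tau_k)$. By \eqref{bfgs} and \eqref{step},
\[
\sum_{k=m}^{j-1}t_k\le\frac{\ln\kappa+(J+2)\delta}2,\qquad
\frac{a_{k+1}}{b_k}\le\tau_k+\delta(1+\tau_k)=e^{2t_k}-1,\qquad
\frac{b_{k+1}}{b_k}\ge\frac{e^{2t_k}}{(1+\delta)^3}.
\]
Lemma~\ref{lem:angle} with $i=m+1$ now gives
\[
c^{\,J+1-d}\le\sqrt{\frac{a_{m+1}}{b_{m+1}}}\,\sqrt{\frac{a_j}{b_{j-1}}}
\prod_{k=m+1}^{j-2}\frac{a_{k+1}}{\sqrt{b_kb_{k+1}}}
\le(1+\delta)^{\frac32(J+1)}\,e^{t_{j-1}}\prod_{k=m+1}^{j-2}2\sinh t_k .
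\]
By concavity, $\ln(2\sinh t)\le\ln c+(t-t_*)\coth t_*$. Take logarithms and divide
by $\coth t_*>1$ to obtain
\[
Jt_*\le\sum_{k=m}^{j-1}t_k+\tfrac32(J+1)\delta+d
\le\tfrac12\ln\kappa+2(J+2)\delta+d .
\]
Thus $j\le\ln\kappa/\ln q+O(\sqrt{\ln\kappa})$. Beyond such indices, either the
process has stopped or $\|B_k\|\le1+1/\delta$. By \eqref{linear}, another
$\lceil(1+1/\delta)\ln(1/\eps)\rceil$ iterations suffice.

\smallskip\noindent\textbf{Lower bound.}
Let $\Psi(p)=\Phi(p)/(1+1/p^{(d)})$. Since $\Psi(tp_*)=p_*/(t+c)$, the point
$p^\circ=p_*/\sqrt q$ is fixed by $\Psi$, and $D\Psi(p^\circ)p_*=-p_*/q$. By
homogeneity, $L(\varphi)p_*=-p_*$, and $D\Psi(p^\circ)-L(\varphi)$ has range in
$\R p_*$. The two matrices therefore induce the same map on $\R^{d+1}/\R p_*$. By
Lemma~\ref{lem:norm}, $D\Psi(p^\circ)$ has spectral radius at most one. We can thus
choose a norm $|\cdot|$ and a small closed ball around $p^\circ$ on which
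\[
|\Psi(p)-p^\circ|\le\tfrac32|p-p^\circ|,\qquad 2\le1+1/p^{(d)}\le6 .
\]

Apply Lemma~\ref{lem:start} with $\theta=0$, $\hat C=\lambda_m=2^{-m-1}\kappa$,
$\hat w=\lambda_m^{-1/2}$ and $p=p^\circ$. For large $\kappa$ the initial matrix is
admissible, and $\|x_{m+1}\|/\|x_0\|\to1$.

Let $\Gamma\ge11$ be a large constant. If $p_k$ lies in the ball and
$\lambda_k\ge\Gamma$, then $\lambda_{k+1}\ge1$, and \eqref{prec} and \eqref{bfgs}
give
\[
2\le\frac{1+\lambda_k}{1+\lambda_{k+1}}\le6,\qquad
|p_{k+1}-p^\circ|\le\frac32|p_k-p^\circ|+\frac{K_1}{1+\lambda_{k+1}},
\]
where $K_1$ depends only on $d$. By induction,
$|p_k-p^\circ|\le4K_1/(1+\lambda_k)$ up to and including the first index $j$ with
$\lambda_j<\Gamma$. For large $\Gamma$, this bound keeps $p_k$ in the ball.

Summing a geometric series gives $\sum_{k=m}^j(1+\lambda_k)^{-1}\le12/\Gamma$.
Since $1+\tau_k=q+O(|p_k-p^\circ|)$, it follows that
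\[
\ln\frac{1+\lambda_m}{1+\lambda_j}=(j-m)\ln q+O(1).
\]
So $j\ge\ln\kappa/\ln q-O(1)$ for fixed $\Gamma$. By \eqref{bfgsnorm},
$\|x_{j+1}\|\ge(1-O(1/\Gamma))\|x_{m+1}\|$. If $\Gamma$ is large enough in terms of
$\eps$, then $\|x_{j+1}\|>\eps\|x_0\|$ for all large $\kappa$.

For $n>d+2$, append coordinates on which $x_0$ and $C_0$ vanish.
\end{proof}

\begin{remark}
As $d$ increases from $0$, the number $\sqrt q$ increases from $(1+\sqrt5)/2$
toward $1+\sqrt2$. The leading term in Theorem~\ref{thm:bfgs} therefore falls from
about $2.39\log_{10}\kappa$, which is Powell's value, toward about
$1.31\log_{10}\kappa$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For unit steps on quadratics with $A\preceq B_0\preceq\kappa A$, we have found how
much Ji's improved projection operator can gain over classical DFP. In the regime
of Corollary~\ref{cor:main}, a window $d\le n-2$ divides the worst-case count by
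\[
2\cos\frac{\pi}{d+3}\cdot\frac{n-1}{n-d-1}.
\]
This factor is less than $4$ for every $d\le(n-1)/2$. Even $d=n-2$ leaves a count
above $\kappa/2$, whereas $d=n-1$ needs at most $n+1$ steps.

Section~\ref{sec:structure} showed that the window makes the Gram matrix of $d+2$
consecutive steps tridiagonal. Section~\ref{sec:upper} turned its positive
semidefiniteness into a lower bound on the average decrease of the trace.
Section~\ref{sec:lower} constructed runs that attain this rate until nearly all of
the trace is spent. Section~\ref{sec:bfgs} showed that the logarithmic delay of BFGS
also survives every incomplete window.

Our lower bounds take $\kappa$ large after $n$ and $d$ are fixed, and we have not
estimated how large it must be. We have not determined the sharp BFGS constant for
$n>d+2$. The results concern projection against uncorrected steps. They make no
claim about line searches, the image operator, or the recursive orthogonalization
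in \cite[Algorithm~3]{Ji}.

\end{document}
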